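# Weyl-type bounds for the linear and Morse indices of $p$-Laplacian eigenpairs in dimension $n<p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p>2$, the linear index of a $p$-Laplacian eigenpair is its rank in the weighted linear eigenvalue problem that it solves. We compare this index with the position of the eigenvalue in the variational spectrum. On graphs, neither number bounds the other. For the Dirichlet problem on a bounded open set $\Omega\subset\mathbb R^n$ with $p>n\ge2$, hence for every $p>2$ in the plane, we prove that the linear index and the Morse index of every eigenpair $(\lambda,f)$, variational or not, are at most $C(n,p)|\Omega|\lambda^{n/p}$. The exponent is optimal. If $p>2$ and $\Omega$ is of class $C^3$ or a box, we prove that the linear index is at least $c\lambda^{1/p}$, and at least $c\lambda^{n/p}$ for eigenfunctions that do not concentrate on sets of small measure. When both results apply, the linear index $k$ and the position $j$ satisfy $ck\le j\le Ck^n$. The proofs do not use unique continuation.

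## 1. Introduction

The eigenpairs of the $p$-Laplacian, on a graph or on a Euclidean domain, are the critical values and points of the Rayleigh quotient
$$\mathcal R_p(f)=\frac{\|\nabla f\|_p^p}{\|f\|_p^p}.$$
They are related to Cheeger constants and packing radii, and are used in clustering [7, 13]. A min-max principle selects an ordered sequence of *variational* eigenvalues, which in general does not exhaust the spectrum. A graph can have exponentially many eigenvalues [10]. Euclidean domains with non-variational eigenvalues were found by Bobkov [4] for $p>2$ close to $2$, and by Fernández Bonder and Pinasco [15] for every $p\ne2$.

Numerical methods for higher eigenpairs prescribe a different integer, a Morse index [12, 26]. Deidda, Segala and Putti [12] regard an eigenpair $(\lambda,f)$, with $p>2$, as an eigenpair of the linear Laplacian with weights $\mu=|\nabla f|^{p-2}$ and $\nu=|f|^{p-2}$. They call its rank in this problem the *linear index*, and show that on graphs it determines the Morse index of $\mathcal R_p$ at $f$. Their $k$-th spectral energy function is designed to produce eigenpairs of linear index $k$. They leave open where these eigenpairs lie in the variational spectrum, and list such a classification as one of two basic tasks in the subject. For variational eigenpairs of graphs, a comparison of the two indices is given in [13, Theorem A.4].

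For general eigenpairs of graphs no comparison is possible, as two simple examples show (Proposition 3.3). On Euclidean domains there is a model for a positive answer. Bahri and Lions [2, 3] bounded the size of a solution of a semilinear equation from below and from above in terms of its Morse index.

The obstacle for the $p$-Laplacian is that the linearized operator degenerates where $\nabla f=0$. Its spectral theory has been developed at positive solutions [8, 9, 11, 24], where the equation keeps the gradient from being small on large sets. This mechanism fails near the nodal set of a sign-changing eigenfunction. Unique continuation, which could replace it, is an open problem for $n\ge3$. Fernández Bonder, Pinasco and Salort [16] transfer unique continuation from $p=2$, but only below a fixed level and for $p$ close to $2$ depending on that level. The number of nodal domains is known to be $O(\lambda^{n/p})$, see [5], but this gives no upper bound for the index. As far as we know, even the finiteness of the Morse index of a general sign-changing eigenfunction was open.

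We prove two estimates that hold for every Dirichlet eigenpair. Writing $k(f)$ for the linear index, they are
$$k(f)\le C(n,p)\,|\Omega|\,\lambda^{n/p}\qquad(p>n\ge 2,\ \Omega\text{ bounded and open}),$$
$$k(f)\ge c(p,\Omega)\,\lambda^{1/p}\qquad(p>2,\ \Omega\text{ of class }C^3\text{ or a box}).$$
The first has the order of Weyl's law and also holds for the Morse index. The second improves to the same order if $f$ does not concentrate. When both apply, the choice of $k$ confines the position of the eigenvalue to an interval $[ck,Ck^n]$. We do not know whether the exponent $n$ in this interval can be lowered, nor whether the first estimate holds for $2<p\le n$.

Both proofs use the amplitude $W=(\lambda^{2/p}f^2+|\nabla f|^2)^{1/2}$. For $p>n$, the function $\log W$ is a strict subsolution of the linearized equation up to lower order terms. This gives a Hardy inequality with a constant independent of $f$. The odd map $g\mapsto W^{p-2}g|g|$ then sends unstable directions to functions with bounded *unweighted* $1$-Rayleigh quotient, which we count by the Borsuk–Ulam theorem. In the other direction, $W$ yields an unstable direction in each cell of a few wavelengths near which it varies slowly on average, and a monotonicity formula shows that there are many such cells.

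## 2. Preliminaries and Notation

Throughout, $p>2$, $n\ge2$, and $\Omega\subset\mathbb R^n$ is bounded and open. A *box* is a product of open intervals. An *eigenpair* is a pair $(\lambda,f)$, with $f\in W^{1,p}_0(\Omega)\setminus\{0\}$, such that
$$\int|\nabla f|^{p-2}\nabla f\cdot\nabla\varphi=\lambda\int|f|^{p-2}f\varphi\qquad\forall\varphi\in W_0^{1,p}(\Omega).\tag{2.1}$$
The variational eigenvalues are $\lambda_i=\inf_K\max_K\mathcal R_p$, where $K$ runs over the compact symmetric subsets of $W^{1,p}_0(\Omega)\setminus\{0\}$ of Krasnoselskii genus at least $i$.

**Definition 2.1 (Position).** The position of an eigenvalue $\lambda$ in the variational spectrum is the integer $j=j(\lambda)$ such that $\lambda_j\le\lambda<\lambda_{j+1}$.

We use the following classical results.

**Theorem 2.2 (from [17, 18]).** *There are $c,C>0$, depending on $p$ and $\Omega$, such that $c\,i^{p/n}\le\lambda_i\le C\,i^{p/n}$ for all $i$.*

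**Theorem 2.3 (from [14, 19, 25]).** *Eigenfunctions are locally of class $C^{1,\alpha}$ in $\Omega$. If $\Omega$ is of class $C^3$, they belong to $C^1(\overline\Omega)$.*

The last assertion also holds in a box, because odd reflection across a face preserves the equation. By Schauder theory, an eigenfunction $f$ is of class $C^2$ in the open set
$$U=\{x\in\Omega:\nabla f(x)\ne0\}.$$
On $U$ we set
$$e=\frac{\nabla f}{|\nabla f|},\qquad A=I+(p-2)\,e\otimes e,\qquad|\xi|_A^2=A\xi\cdot\xi,$$
so that $|\xi|^2\le|\xi|_A^2\le(p-1)|\xi|^2$. Expressions that involve $e$, $A$ or second derivatives of $f$ are integrated over $U$ only.

## 3. The Linear Index of a $p$-Laplacian Eigenpair

Let $(\lambda,f)$ be an eigenpair, and put $\mu=|\nabla f|^{p-2}$ and $\nu=|f|^{p-2}$. As in [12], we read (2.1) as the linear equation $-\operatorname{div}(\mu\nabla f)=\lambda\nu f$. The min-max values of this weighted problem are
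$$\lambda_{(\mu,\nu),i}=\inf_{\substack{Y\subset W_0^{1,p}(\Omega)\\ \dim Y=i}}\ \sup_{g\in Y\setminus\{0\}}\frac{\int\mu|\nabla g|^2}{\int\nu g^2},$$
where the quotient is $+\infty$ if its denominator vanishes.

**Definition 3.1 (Linear index).** For $t>0$, let $\mathcal N_f(t)$ be the number, possibly infinite, of indices $i$ with $\lambda_{(\mu,\nu),i}<t\lambda$. The linear index of $(\lambda,f)$ is $k(f)=\mathcal N_f(1)+1$.

Equivalently, $\mathcal N_f(t)$ is the supremum of the dimensions of the finite-dimensional subspaces on which $\int\mu|\nabla g|^2-t\lambda\int\nu g^2$ is negative definite. This form is continuous on $W_0^{1,p}(\Omega)$ by Hölder's inequality, so it suffices to consider subspaces of $C_c^\infty(\Omega)$. We write
$$\mathcal Q_0(g)=\int\mu|\nabla g|^2-\lambda\int\nu g^2,\qquad \mathcal Q(g,h)=\int\mu A\nabla g\cdot\nabla h-(p-1)\lambda\int\nu gh.$$
The Hessian of $\mathcal R_p$ at $f$ is a positive multiple of $\mathcal Q$. The *Morse index* $\mathcal{MI}_f$ is the supremum of the dimensions of the subspaces on which $\mathcal Q$ is negative definite. On a graph the two forms are proportional. Here they can still be compared.

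**Proposition 3.2.** *We have $k(f)-1\le\mathcal{MI}_f\le\mathcal N_f(p-1)$, and $k(f)\le\mathcal N_f(t)$ for all $t>1$. If $k(f)$ is finite, then $\lambda=\lambda_{(\mu,\nu),k(f)}$.*

*Proof.* The first two inequalities follow from $|\xi|^2\le|\xi|^2_A\le(p-1)|\xi|^2$. Suppose that $\mathcal Q_0$ is negative definite on a finite-dimensional space $Y$. By (2.1), $\mathcal Q_0(g+sf)=\mathcal Q_0(g)$ for all $s\in\mathbb R$. Hence $f\notin Y$, and the weighted quotient is at most $\lambda$ on $Y\oplus\mathbb Rf$. So $\lambda_{(\mu,\nu),\dim Y+1}\le\lambda$, which gives the other assertions. ∎

The same definitions apply to graphs, with sums in place of integrals. In that setting the linear index and the position are unrelated.

**Proposition 3.3.** *Consider graphs with unit weights and empty boundary, and let $m\ge3$.*

1. *The complete bipartite graph $K_{2,m}$ has an eigenpair with linear index $2$ and position at least $m$.*
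2. *The $m\times m$ grid has an eigenpair with linear index at least $m+1$ and position at most $C(p)$.*

The proof is in Appendix A. The second example uses a degeneracy noted in [12]: the weight $\mu$ can vanish on a set of edges that disconnects the graph.

## 4. The Linear Index and the Position in the Variational Spectrum

We begin with the statements. The first theorem bounds the whole counting function of the weighted problem, with no assumption on the boundary.

**Theorem 4.1.** *Let $p>n\ge2$, and let $\Omega\subset\mathbb R^n$ be bounded and open. There is $C=C(n,p)$ such that, for every eigenpair $(\lambda,f)$ and every $t\ge1$,*
$$\mathcal N_f(t)\le C\,t^n\,|\Omega|\,\lambda^{n/p}.$$
*In particular, $k(f)$ and $\mathcal{MI}_f$ are at most $C(n,p)|\Omega|\lambda^{n/p}$. If $n=2$ and $\Omega$ is a simply connected domain, then also*
$$\lambda_{k(f)}\le C(p)\,\lambda.$$

For the converse we measure how spread out $f$ is by
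$$\operatorname{vol}(f)=\inf\Big\{|D|:\ D\subset\Omega\text{ measurable},\ \int_D|f|^p\ge\frac12\int_\Omega|f|^p\Big\}.$$

**Theorem 4.2.** *Let $p>2$ and $n\ge2$, and let $\Omega\subset\mathbb R^n$ be a bounded domain of class $C^3$ or a box. There is $c=c(p,\Omega)>0$ such that every eigenpair satisfies*
$$k(f)\ge c\,\lambda^{1/p}\qquad\text{and}\qquad k(f)\ge c\operatorname{vol}(f)\,\lambda^{n/p}.$$

By Theorem 2.2, $j(\lambda)$ is comparable to $\lambda^{n/p}$. The two theorems therefore give the following classification.

**Corollary 4.3.** *Let $p>n\ge2$, and let $\Omega$ be a bounded domain of class $C^3$ or a box. There are $c,C>0$, depending on $p$ and $\Omega$, such that every eigenpair of linear index $k$ satisfies*
$$c\,k\ \le\ j(\lambda)\ \le\ C\min\Big\{k^n,\ \frac{k}{\operatorname{vol}(f)}\Big\}.$$

The exponent $n/p$ in Theorem 4.1 is optimal. Indeed, extend the first eigenfunction of $(0,1/\ell)^n$ to the unit cube by odd reflections. Its eigenvalue is $\ell^p\lambda_1$, and $\operatorname{vol}(f)$ does not depend on the integer $\ell$. Theorem 4.2 then gives $k(f)\ge c\lambda^{n/p}$.

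In the proofs we normalize the eigenvalue. With $L=\lambda^{1/p}$, the function $f(\cdot/L)$ is an eigenfunction of $L\Omega$ with eigenvalue $1$, and $\mathcal N_f$ is unchanged. **In the rest of this section, $\lambda=1$.** In Sections 4.1 to 4.3, $c$ and $C$ denote positive constants that depend only on $n$ and $p$.

### 4.1. The amplitude of an eigenfunction

Set
$$v=(v_0,\dots,v_n)=(f,\partial_1f,\dots,\partial_nf),\qquad W=|v|,\qquad S=\sum_{i=0}^n|\nabla v_i|_A^2\quad\text{on }U.$$
Note that $\mu,\nu\le W^{p-2}$. Since the equation is homogeneous and translation invariant, all the $v_i$ solve the linearized equation. The next lemma gives the resulting Bochner identity, in a form that is valid across the critical set. It is proved in Appendix A.

**Lemma 4.4.**

1. *We have $W=0$ a.e. in $\Omega\setminus U$. Moreover $\mu S\,\mathbf 1_U\in L^1_{\rm loc}(\Omega)$ and $|\nabla f|^{(p-2)/2}\nabla f\in W^{1,2}_{\rm loc}(\Omega)$.*
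2. *There are locally Lipschitz functions $W_\varepsilon\ge0$ on $\Omega$ such that $W_\varepsilon\to W$ uniformly and $\int_K\mu|\nabla W_\varepsilon-\nabla W|^2\to0$ for every compact $K\subset\Omega$.*
3. *Let $F\in C^1([0,\infty))$, and let $\psi$ be Lipschitz with compact support in $\Omega$. With $F$ and $F'$ evaluated at $W^2$,*
$$\int\mu\big(FS+2F'W^2|\nabla W|_A^2\big)\psi+\int\mu FW\,A\nabla W\cdot\nabla\psi=(p-1)\int\nu FW^2\psi.\tag{4.1}$$

We also need two pointwise inequalities. The second is the only place where $p>n$ is used. It rests on the refined Kato inequality (4.4), whose constant is known from the regularity theory of $p$-harmonic functions, see [21].

**Lemma 4.5.** *On $U$ we have*
$$\mu^2\big(S-|\nabla W|_A^2\big)\ge c\,W^{2p-2}.\tag{4.2}$$
*If $p>n$, we also have*
$$S-2|\nabla W|_A^2\ge cS-CW^2.\tag{4.3}$$

*Proof.* Let $M=D^2f$. On $U$ the equation reads $\mu\operatorname{tr}(AM)=-|f|^{p-2}f$. Since $W\nabla W=\sum_iv_i\nabla v_i$, Lagrange's identity gives
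$$W^2\big(S-|\nabla W|_A^2\big)=\sum_{i<l}|v_i\nabla v_l-v_l\nabla v_i|_A^2\ \ge\ |fM-\nabla f\otimes\nabla f|^2,$$
where we kept only the terms with $i=0$. By the equation,
$$\mu\operatorname{tr}\big(A(fM-\nabla f\otimes\nabla f)\big)=-|f|^p-(p-1)|\nabla f|^p.$$
Hence $\mu|fM-\nabla f\otimes\nabla f|\ge cW^p$, and (4.2) follows.

For a symmetric matrix $B$ put $\|B\|_A^2=\operatorname{tr}(BAB)$, so that $\|M\|^2_A\le S$. In an orthonormal basis whose first vector is $e$,
$$\|B\|_A^2=(p-1)B_{11}^2+p\sum_{i\ge2}B_{1i}^2+\sum_{i,l\ge2}B_{il}^2,\qquad |Be|_A^2=(p-1)B_{11}^2+\sum_{i\ge2}B_{1i}^2.$$
If $\operatorname{tr}(AB)=0$, then $\sum_{i\ge2}B_{ii}=-(p-1)B_{11}$, and so $\sum_{i,l\ge2}B_{il}^2\ge\frac{(p-1)^2}{n-1}B_{11}^2$. In that case
$$\|B\|_A^2\ge\kappa\,|Be|_A^2,\qquad\text{where }\kappa=1+\frac{p-1}{n-1}\le p.\tag{4.4}$$
The assumption $p>n$ means exactly that $\kappa>2$.

Put $b=|\nabla f|/W\le1$. Then $\nabla W=b(fe+Me)$, so $|\nabla W|_A\le b|Me|_A+CW$. If $b\le\frac12$, then $b|Me|_A\le\frac12\sqrt S$. If $b>\frac12$, the number $s=\operatorname{tr}(AM)/\operatorname{tr}A$ satisfies $|s|\le|f|^{p-1}/\mu\le CW$. Applying (4.4) to $B=M-sI$ then gives $|Me|_A\le\kappa^{-1/2}\sqrt S+CW$. In both cases
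$$|\nabla W|_A\le\gamma\sqrt S+CW,\qquad\gamma=\max\{\tfrac12,\kappa^{-1/2}\}.$$
Since $2\gamma^2<1$, Young's inequality yields (4.3). ∎

### 4.2. A Hardy inequality and the upper bound

The next proposition removes the degenerate weight from the problem. Its constant does not depend on $f$, however fast $f$ vanishes.

**Proposition 4.6.** *Let $p>n$ and $g\in C_c^\infty(\Omega)$. Then $H_g:=W^{p-2}g|g|$ belongs to $W^{1,1}_0(\Omega)$, and*
$$\int|\nabla H_g|\le C\int\mu|\nabla g|^2+C\int|H_g|.\tag{4.5}$$

*Proof.* We first prove the Hardy inequality
$$\int\mu\,\frac{S}{W^2}\,g^2\le C\int\mu|\nabla g|^2+C\int W^{p-2}g^2.\tag{4.6}$$
For $\tau>0$, take $F(s)=(s+\tau)^{-1}$ and $\psi=g^2$ in (4.1). This gives
$$\int\frac{\mu g^2}{W^2+\tau}\Big(S-\frac{2W^2}{W^2+\tau}|\nabla W|_A^2\Big)=(p-1)\int\frac{\nu W^2g^2}{W^2+\tau}-2\int\frac{\mu Wg}{W^2+\tau}A\nabla W\cdot\nabla g.$$
Let $I_\tau=\int\mu Sg^2/(W^2+\tau)$, which is finite by Lemma 4.4. We apply (4.3) on the left. On the right we use $|\nabla W|_A^2\le S$ and the Cauchy–Schwarz inequality. The result is
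$$cI_\tau\le C\int W^{p-2}g^2+C\,I_\tau^{1/2}\Big(\int\mu|\nabla g|^2\Big)^{1/2}.$$
Absorbing $I_\tau$ and letting $\tau\to0$ proves (4.6).

By (4.2), $W^{p-1}\le C\mu\sqrt S$ on $U$. Together with $|\nabla W|\le\sqrt S$, this gives on $U$
$$W^{p-3}|\nabla W|g^2+W^{p-2}|g||\nabla g|\le C\mu\frac S{W^2}g^2+C\mu\frac{\sqrt S}W|g||\nabla g|\le C\mu\frac S{W^2}g^2+C\mu|\nabla g|^2.\tag{4.7}$$

It remains to check that the critical set adds no singular part to the gradient of $H_g$. For $0<\varepsilon<1$, let $Z_\varepsilon=(f^2+\max\{|\nabla f|,\varepsilon\}^2)^{1/2}$. This function is positive and locally Lipschitz in $\Omega$. It equals $W$ where $|\nabla f|>\varepsilon$, and satisfies $|\nabla Z_\varepsilon|\le\varepsilon\le Z_\varepsilon$ a.e. elsewhere. Thus
$$\big|\nabla(Z_\varepsilon^{p-2}g|g|)\big|\le(p-2)\big(W^{p-3}|\nabla W|\mathbf 1_U+Z_\varepsilon^{p-2}\big)g^2+2Z_\varepsilon^{p-2}|g||\nabla g|.$$
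By (4.6) and (4.7), the right side is dominated by a fixed integrable function. Since $Z_\varepsilon\to W$ uniformly, $H_g$ belongs to $W^{1,1}$, and $|\nabla H_g|$ satisfies the same bound with $W$ in place of $Z_\varepsilon$. It has compact support in $\Omega$. As $W=0$ a.e. outside $U$, (4.5) follows from (4.6) and (4.7). ∎

*Proof of Theorem 4.1.* Let $Y\subset C_c^\infty(\Omega)$ be a finite-dimensional space such that $\int\mu|\nabla g|^2<t\int\nu g^2$ for all $g\in Y\setminus\{0\}$. Since $\nu g^2\le|H_g|$, Proposition 4.6 gives
$$H_g\ne0\quad\text{and}\quad\|\nabla H_g\|_1\le C_1t\,\|H_g\|_1\qquad\forall g\in Y\setminus\{0\},\tag{4.8}$$
with $C_1=C_1(n,p)$. We extend $H_g$ by zero and tile $\mathbb R^n$ by cubes of side $r$. Call a cube $Q$ *full* if $|Q\cap\Omega|>\frac12|Q|$. There are at most $2|\Omega|r^{-n}$ full cubes.

Suppose that $\dim Y$ exceeds the number of full cubes. The map $g\mapsto(\int_QH_g)_{Q\text{ full}}$ is odd and continuous. By the Borsuk–Ulam theorem it vanishes at some $g\ne0$. On every cube, $H_g$ then has mean zero or vanishes on at least half of the cube. In both cases the Poincaré inequality gives $\int_Q|H_g|\le C_nr\int_Q|\nabla H_g|$. Summing over $Q$ contradicts (4.8) if $r=(2C_nC_1t)^{-1}$.

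Hence $\dim Y\le2(2C_nC_1t)^n|\Omega|$. Undoing the scaling replaces $|\Omega|$ by $\lambda^{n/p}|\Omega|$. The bounds on $k(f)$ and $\mathcal{MI}_f$ follow from Proposition 3.2.

Now let $\Omega\subset\mathbb R^2$ be simply connected. By Proposition 3.2 we can take $t=2$ and $\dim Y=k(f)$. Suppose that an open square $Q$ of the tiling contains a point $z\notin\Omega$. No circle centered at $z$ lies in $\Omega$, since it would not be contractible there. The one-dimensional Poincaré inequality on these circles gives
$$\int_Q|H|\le\int_{B(z,2r)}|H|\le2\pi r\int_{B(z,2r)}|\nabla H|$$
for $H\in C_c^\infty(\Omega)$, and hence for $H\in W_0^{1,1}(\Omega)$. Choosing one such disc for each of these squares gives a family with bounded overlap.

We can therefore repeat the argument, imposing mean zero only on the open squares contained in $\Omega$. For a suitable $r=r(p)$, it shows that there are at least $k(f)$ such squares. On the span of their first eigenfunctions, $\mathcal R_p$ equals the first eigenvalue of a square of side $r$. Thus $\lambda_{k(f)}\le C(p)$, which is the claim for $\lambda=1$. ∎

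**Remark 4.7.** Let $p>n$, $g\in C_c^\infty(\Omega)$ and $\omega=|\{g\ne0\}|^{1/n}$. The Sobolev inequality gives $\|H_g\|_1\le C\omega\|\nabla H_g\|_1$. By (4.5), if $\omega\le c$ then
$$\int\nu g^2\le C\omega\int\mu|\nabla g|^2.$$
This is a counterpart, for sign-changing eigenfunctions and with uniform constants, of the weighted Poincaré inequality of Damascelli and Sciunzi [11].

### 4.3. Unstable directions built from the amplitude

From here on we only assume $p>2$. Testing a second variation with a multiple of the length of the gradient is a classical device [23]. We test with a multiple of $|f|+\delta W$, which handles the form $\mathcal Q_0$ as well as $\mathcal Q$.

**Proposition 4.8.** *There is $\sigma=\sigma(n,p)>0$ with the following property. Let $\chi$ be Lipschitz with compact support in $\Omega$, and suppose that*
$$\int|\nabla\chi|^2W^p<\sigma\int\chi^2W^p.\tag{4.9}$$
*Then there is a Lipschitz function $g$, vanishing wherever $\chi$ does, with $\mathcal Q_0(g)<0$.*

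*Proof.* Let $\psi\ge0$ be Lipschitz with compact support in $\Omega$. By (4.2) and $\mu\le W^{p-2}$, we have $\mu(S-|\nabla W|_A^2)\ge cW^p$ on $U$. Taking $F(s)=(s+\tau)^{-1/2}$ in (4.1) and letting $\tau\to0$ gives the first inequality in
$$\mathcal Q(W,\psi)\le-c\int W^{p-1}\psi,\qquad\mathcal Q(|f|,\psi)\le0.\tag{4.10}$$
For the second, test (2.1) with $\psi f(f^2+\tau)^{-1/2}$, let $\tau\to0$, and use $A\nabla f=(p-1)\nabla f$.

Let $G=|f|+\delta W$ with $0<\delta\le1$. By Lemma 4.4(2), (4.10) remains valid for $\psi=\chi^2W$ and for $\psi=\chi^2G$. Write
$$a=\int\chi^2W^p,\qquad b=\int|\nabla\chi|^2W^p.$$
From $\mathcal Q(W,\chi^2W)\le0$ and Young's inequality we get
$$\int\mu\chi^2|\nabla W|^2\le C(a+b).\tag{4.11}$$
Testing (2.1) with $\chi^2f$ gives $\int\chi^2|\nabla f|^p\le\int\chi^2|f|^p+2\sqrt{ab}$. Hence $\int\chi^2|f|^p\ge ca-Cb$. Since $GW^{p-1}\ge|f|^p$, (4.10) now yields
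$$\mathcal Q(\chi G,\chi G)=\mathcal Q(G,\chi^2G)+\int\mu G^2|\nabla\chi|_A^2\le-c\delta a+Cb.\tag{4.12}$$

Let $\nabla'$ denote the component of the gradient orthogonal to $e$. Then
$$(p-1)\mathcal Q_0(g)=\mathcal Q(g,g)+(p-2)\int\mu|\nabla'g|^2.$$
Since $\nabla'|f|=0$ a.e., we have $|\nabla'(\chi G)|\le2W|\nabla\chi|+\delta|\chi||\nabla W|$. With (4.11) and (4.12), this gives
$$(p-1)\mathcal Q_0(\chi G)\le(-c\delta+C\delta^2)\,a+Cb.$$
Fix $\delta$ so that the coefficient of $a$ is negative. Then fix $\sigma$ so that $b<\sigma a$ makes the right side negative. By Lemma 4.4(2), $g=\chi(|f|+\delta W_\varepsilon)$ has the required properties for small $\varepsilon$. ∎

### 4.4. From unstable directions to the lower bound

Let $\Omega=L\Omega_0$, where $\Omega_0$ is a fixed bounded domain of class $C^3$ or a box. Put $E(B)=\int_{B\cap\Omega}W^p$. The next lemma says that the energy cannot concentrate in a small ball, and that $|f|^p$ cannot concentrate in a thin boundary layer. Its first part is an analogue of the small-ball estimate for Laplace eigenfunctions [22]. The proof, in Appendix A, adapts the monotonicity argument for stationary varifolds [1] to the stress tensor of $f$.

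**Lemma 4.9.** *There are $C$ and $L_0$, depending on $p$ and $\Omega_0$, such that for $L\ge L_0$:*

1. *$E(B(x,r))\le C\,\dfrac rL\,E(\Omega)$ for all $x\in\Omega$ and $r\ge1$;*
2. *$\displaystyle\int_{\{\operatorname{dist}(\cdot,\partial\Omega)\le s\}}|f|^p\le Cs^pL^{-1/2}E(\Omega)$ for $0<s\le\sqrt L$.*

*Proof of Theorem 4.2.* After scaling, we must prove $k(f)\ge cL$ and $k(f)\ge c\operatorname{vol}(f)$ on $\Omega=L\Omega_0$. Since $k(f)\ge1$, we may assume that $L$ is large. Normalize $\int|f|^p=1$. Then $\int|\nabla f|^p=1$ and $E(\Omega)\le2^{p/2}$.

For $R\ge1$ and $z\in\mathbb Z^n$, let $Q_z=Rz+[-R,R]^n$, and define
$$\chi_z(x)=\prod_{i=1}^n\cos\frac{\pi(x_i-Rz_i)}{2R}\quad\text{on }Q_z,\qquad\chi_z=0\quad\text{elsewhere}.$$
Then $\sum_z\chi_z^2=1$ and $\sum_z|\nabla\chi_z|^2=n\pi^2/(4R^2)$ a.e. Call $z$ *bad* if $\chi_z$ violates inequality (4.9), with the integrals taken over $\Omega$. We fix $R=R(n,p)$ so large that
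$$\sum_{z\text{ bad}}\int\chi_z^2|f|^p\le\frac1\sigma\sum_z\int|\nabla\chi_z|^2W^p\le\frac{n\pi^2\,2^{p/2}}{4\sigma R^2}\le\frac14.$$
If $Q_z\not\subset\Omega$, then $Q_z\cap\Omega$ lies within distance $2\sqrt nR$ of $\partial\Omega$. By Lemma 4.9(2), for large $L$ these indices contribute at most $\frac14$ to $\sum_z\int\chi_z^2|f|^p$.

Let $\mathcal Z$ be the set of the remaining indices. Then
$$\int_{\bigcup_{z\in\mathcal Z}Q_z}|f|^p\ge\sum_{z\in\mathcal Z}\int\chi_z^2|f|^p\ge\frac12.$$
By the definition of $\operatorname{vol}(f)$, this gives $\#\mathcal Z\ge(2R)^{-n}\operatorname{vol}(f)$. By Lemma 4.9(1), the integral of $|f|^p$ over each of these cubes is at most $C/L$. So also $\#\mathcal Z\ge cL$.

At least $2^{-n}\#\mathcal Z$ elements of $\mathcal Z$ lie in one class modulo $2\mathbb Z^n$, and their cubes have disjoint interiors. Proposition 4.8 gives a function with $\mathcal Q_0<0$ in each of these cubes. The form $\mathcal Q_0$ is negative definite on their span, and thus $k(f)-1\ge2^{-n}\#\mathcal Z$. ∎

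## 5. Conclusions

For $p>n$, on a smooth domain or a box, the linear index of [12] restricts the position of an eigenpair in the variational spectrum from both sides. It determines the position up to a constant factor along any family of eigenfunctions with $\operatorname{vol}(f)$ bounded below. Three questions remain.

The first is whether $k(f)\ge c\lambda^{n/p}$ for all eigenfunctions of a smooth domain. Our proof counts only the cells that carry most of the mass. Proposition 4.8 also applies where $f$ is very small, but using it there requires a bound on the rate at which $f$ decays.

The second is the range $2<p\le n$. There the constant $\kappa$ in (4.4) is at most $2$, and our method does not even show that the index is finite.

The third concerns discretization. By Proposition 3.3, the linear index on grid graphs is not bounded in terms of the position. The grid energy approximates $\sum_i|\partial_if|^p$, whose linearization can degenerate in one direction while $\nabla f\neq0$. It would be useful to know whether Theorem 4.1 holds, uniformly in the mesh, for finite element discretizations of $\int|\nabla f|^p$.

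## References

1. W. K. Allard, *On the first variation of a varifold*, Ann. of Math. 95 (1972).
2. A. Bahri and P.-L. Lions, *Morse index of some min-max critical points. I. Application to multiplicity results*, Comm. Pure Appl. Math. 41 (1988).
3. A. Bahri and P.-L. Lions, *Solutions of superlinear elliptic equations and their Morse indices*, Comm. Pure Appl. Math. 45 (1992).
4. V. Bobkov, *Non-Ljusternik–Schnirelman eigenvalues of the pure $p$-Laplacian exist*, arXiv:2604.01138.
5. V. Bobkov, *On Pleijel-type nodal domain bounds for the $p$-Laplacian*, arXiv:2606.31305.
6. B. Bojarski and T. Iwaniec, *$p$-harmonic equation and quasiregular mappings*, Banach Center Publ. 19 (1987).
7. T. Bühler and M. Hein, *Spectral clustering based on the graph $p$-Laplacian*, Proc. 26th ICML (2009).
8. D. Castorina, P. Esposito and B. Sciunzi, *Spectral theory for linearized $p$-Laplace equations*, Nonlinear Anal. 74 (2011).
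9. S. Cingolani, M. Degiovanni and B. Sciunzi, *Weighted Sobolev spaces and Morse estimates for quasilinear elliptic equations*, J. Funct. Anal. 286 (2024).
10. M. J. Colbrook, *Finiteness and exponential growth of full graph $p$-spectra*, arXiv:2609.20291.
11. L. Damascelli and B. Sciunzi, *Regularity, monotonicity and symmetry of positive solutions of $m$-Laplace equations*, J. Differential Equations 206 (2004).
12. P. Deidda, N. Segala and M. Putti, *Graph $p$-Laplacian eigenpairs as saddle points of a family of spectral energy functions*, arXiv:2405.07056.
13. P. Deidda, F. Tudisco and D. Zhang, *Nonlinear spectral graph theory*, arXiv:2504.03566.
14. E. DiBenedetto, *$C^{1+\alpha}$ local regularity of weak solutions of degenerate elliptic equations*, Nonlinear Anal. 7 (1983).
15. J. Fernández Bonder and J. P. Pinasco, *Non-Ljusternik–Schnirelmann eigenvalues of the Dirichlet $p$-Laplacian for every $p\ne2$*, arXiv:2612.42839.
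16. J. Fernández Bonder, J. P. Pinasco and A. Salort, *On the spectrum of the Dirichlet $p$-Laplacian*, arXiv:2612.42823.
17. L. Friedlander, *Asymptotic behavior of the eigenvalues of the $p$-Laplacian*, Comm. Partial Differential Equations 14 (1989).
18. J. García Azorero and I. Peral Alonso, *Comportement asymptotique des valeurs propres du $p$-laplacien*, C. R. Acad. Sci. Paris Sér. I 307 (1988).
19. G. M. Lieberman, *Boundary regularity for solutions of degenerate elliptic equations*, Nonlinear Anal. 12 (1988).
20. H. Lou, *On singular sets of local solutions to $p$-Laplace equations*, Chin. Ann. Math. Ser. B 29 (2008).
21. S. Sarsa, *Note on an elementary inequality and its application to the regularity of $p$-harmonic functions*, Ann. Fenn. Math. 47 (2022).
22. C. D. Sogge, *Localized $L^p$-estimates of eigenfunctions: a note on an article of Hezari and Rivière*, Adv. Math. 289 (2016).
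23. P. Sternberg and K. Zumbrun, *A Poincaré inequality with applications to volume-constrained area-minimizing surfaces*, J. Reine Angew. Math. 503 (1998).
24. P. Takáč, *On the Fredholm alternative for the $p$-Laplacian at the first eigenvalue*, Indiana Univ. Math. J. 51 (2002).
25. P. Tolksdorf, *Regularity for a more general class of quasilinear elliptic equations*, J. Differential Equations 51 (1984).
26. X. Yao and J. Zhou, *Numerical methods for computing nonlinear eigenpairs: Part I. Iso-homogeneous cases*, SIAM J. Sci. Comput. 29 (2007).

## Appendix A. Technical results

*Proof of Proposition 3.3.* (1) Let $f$ take the values $1$ and $-1$ on the two nodes of degree $m$, and $0$ on the others. It is an eigenfunction with eigenvalue $m$. Since $\nu$ is supported on two nodes, the finite eigenvalues of the weighted problem are $0$ and $m$, so $k(f)=2$. On the $m$-dimensional space of functions supported on the other nodes, $\mathcal R_p=2$. Thus $\lambda_m\le2<m$.

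(2) Let $(\lambda,\varphi)$ be a second variational eigenpair of the path with $m$ nodes. Testing with affine functions gives $0<\lambda\le Cm^{-p}$. The function $f$ that equals $\varphi$ on every row of the grid is an eigenfunction with eigenvalue $\lambda$, and $\mu$ vanishes on all edges between rows. The nonzero functions that are constant on each row have weighted quotient $0$, so $k(f)\ge m+1$.

For $\ell\le m$, divide the grid into $\ell^2$ rectangular blocks with sides at most $2m/\ell$. A set of genus greater than $\ell^2$ contains a function with mean zero on every block. The discrete Poincaré inequality then gives $\lambda_{\ell^2+1}\ge c(\ell/m)^p$ whenever $\ell<m$. This exceeds $\lambda$ for some $\ell=\ell(p)$, so $j(\lambda)\le\ell(p)^2$. The last bound is trivial if $m\le\ell(p)$. ∎

In the remaining proofs $\lambda=1$, and we write
$$J=|\nabla f|^{p-2}\nabla f,\qquad V=|\nabla f|^{(p-2)/2}\nabla f.$$

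*Proof of Lemma 4.4.* (1) This part is essentially known [6, 20], and we recall the argument. Let a subscript $h$ denote translation by a small vector $h$. We have the elementary inequalities
$$(J_h-J)\cdot\nabla(f_h-f)\ge c|V_h-V|^2,\qquad|J_h-J|\le C(|\nabla f_h|+|\nabla f|)^{\frac{p-2}2}|V_h-V|.$$
Subtract the equations of $f_h$ and $f$, and test with $\zeta^2(f_h-f)$, where $\zeta\in C_c^\infty(\Omega)$. Since $f$ is locally Lipschitz, we obtain $\int\zeta^2|V_h-V|^2=O(|h|^2)$. Thus $V\in W^{1,2}_{\rm loc}(\Omega)$. On $U$ we have $\mu|D^2f|^2\le|DV|^2$, so $\mu S\,\mathbf 1_U$ is locally integrable.

The field $J=|V|^{(p-2)/p}V$ is a $C^1$ function of the locally bounded field $V$. Hence $J\in W^{1,2}_{\rm loc}(\Omega)$, and $DJ=0$ a.e. on $\{J=0\}=\Omega\setminus U$. As $\operatorname{div}J=-|f|^{p-2}f$, we get $f=0$, and so $W=0$, a.e. on $\Omega\setminus U$.

(2) The map $T_\varepsilon(\xi)=(1-\varepsilon/|\xi|)_+\xi$ is $1$-Lipschitz and vanishes for $|\xi|\le\varepsilon$. So $v^\varepsilon=(f,T_\varepsilon(\nabla f))$ is locally Lipschitz in $\Omega$, and $|v^\varepsilon-v|\le\varepsilon$. On $U$ we have $|\nabla v^\varepsilon|\le|\nabla v|$ and $\nabla v^\varepsilon\to\nabla v$ a.e. Since $v\neq0$ on $U$, dominated convergence shows that $W_\varepsilon=|v^\varepsilon|$ has the stated properties.

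(3) On $U$ we have $\partial_iJ=\mu A\nabla v_i$ for $i\ge1$, and $(p-1)J=\mu A\nabla v_0$. Both $J$ and $DJ$ vanish a.e. outside $U$. So the equation and its distributional derivatives give
$$\int\mu A\nabla v_i\cdot\nabla\varphi=(p-1)\int\nu v_i\varphi,\qquad i=0,\dots,n,$$
for every Lipschitz $\varphi$ with compact support in $\Omega$. Take $\varphi=v_i^\varepsilon F(|v^\varepsilon|^2)\psi$ and sum over $i$. The integrand on the left is supported in a fixed compact set, and is bounded by a constant multiple of $\mu(S+\sqrt S)$. Letting $\varepsilon\to0$ and using $\sum_iv_i\nabla v_i=W\nabla W$ gives (4.1). ∎

*Proof of Lemma 4.9.* Constants may now depend on $\Omega_0$. Let $\mathbf n$ be the outer unit normal.

*A Pohozaev inequality.* Consider the stress tensor
$$T=p\,V\otimes V-(|V|^2-|f|^p)I.$$
It belongs to $C(\overline\Omega)\cap W^{1,2}_{\rm loc}(\Omega)$. Its divergence vanishes on $U$ by the equation. It vanishes a.e. outside $U$ because $V$ and $\nabla f$ vanish there. On $\partial\Omega$ we have $T\mathbf n=(p-1)|\nabla f|^p\mathbf n$. Hence $\int T:DX\le0$ for every vector field $X\in C^2(\overline\Omega)$ with $X\cdot\mathbf n\le0$ on $\partial\Omega$.

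For Lipschitz $\varphi$, testing (2.1) with $\varphi f$ gives
$$\Big|\int(|\nabla f|^p-|f|^p)\varphi\Big|=\Big|\int fJ\cdot\nabla\varphi\Big|\le\int W^p|\nabla\varphi|.\tag{A.1}$$
Taking $\varphi=\operatorname{div}X$, we obtain for all such fields $X$
$$p\int(DX\,V)\cdot V\le\int W^p\,|\nabla\operatorname{div}X|.\tag{A.2}$$
Fix a smooth nonincreasing function $\eta$ with $\eta=1$ on $[0,\frac12]$ and $\eta=0$ on $[1,\infty)$.

*Proof of (1).* Put $\theta_x(r)=E(B(x,r))/r$. We claim that there are $r_0\ge1$ and $a\in(0,1)$ such that
$$\theta_{x_0}(r)\le C\,\theta_{x_0}(r_1)\qquad\text{for }r_0\le r\le r_1\le aL,\tag{A.3}$$
provided that either $B(x_0,r_1)\subset\Omega$, or $\Omega_0$ is of class $C^3$ and $x_0\in\partial\Omega$.

Write $y=x-x_0$ and $\theta=\theta_{x_0}$. In the first case take $X=\eta(|y|/r)\,y$. In the second take
$$X=\eta(|y|/r)\Big(y-\frac KL|y|^2\,\mathbf n(x_0)\Big).$$
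For small $a$, the points $x\in\partial\Omega\cap B(x_0,aL)$ satisfy $|y\cdot\mathbf n(x)|\le C|y|^2/L$ and $\mathbf n(x)\cdot\mathbf n(x_0)\ge\frac12$. So $X\cdot\mathbf n\le0$ on $\partial\Omega$ for a suitable $K=K(\Omega_0)$.

In both cases $X$ vanishes outside $B(x_0,r)$. Inside this ball, since $\eta'\le0$,
$$(DX\,V)\cdot V\ge\Big(\eta+\frac{|y|}r\eta'-C\frac rL\Big)|\nabla f|^p,\qquad|\nabla\operatorname{div}X|\le\frac Cr.$$
Let $\Phi(r)=r^{-1}\int\eta(|y|/r)|\nabla f|^p$, so that $\Phi\le\theta$. By (A.2),
$$-\Phi'(r)=\frac1{r^2}\int\Big(\eta+\frac{|y|}r\eta'\Big)|\nabla f|^p\le C\Big(\frac1{r^2}+\frac1L\Big)\theta(r).$$
By (A.1) with $\varphi=\eta(|y|/r)$, we also have $\theta(r/2)\le C\Phi(r)+C\theta(r)/r$. Let $\Theta=\sup_{[r_0,r_1]}\theta$. Integrating the inequality for $\Phi'$ from $r$ to $r_1$, we find
$$\theta(r/2)\le C\theta(r_1)+C\Big(\frac1{r_0}+a\Big)\Theta\qquad(r_0\le r\le r_1),$$
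with $C$ independent of $r_0$ and $a$. Choose $r_0$ and $a$ so that the coefficient of $\Theta$ is at most $\frac12$. Since $\theta\le2\theta(r_1)$ on $[r_1/2,r_1]$, we get $\Theta\le C\theta(r_1)$. This proves (A.3).

We must show that $\theta_x(r)\le CE(\Omega)/L$. This is trivial for $r\ge aL$, and the case $1\le r\le r_0$ follows from the case $r=r_0$. So let $r_0\le r\le aL$.

Suppose that $\Omega_0$ is of class $C^3$. At boundary points the bound is (A.3) with $r_1=aL$. Let $x\in\Omega$ have distance $d$ from $\partial\Omega$, attained at $x_0$. If $r\ge d$, the bound follows from $B(x,r)\subset B(x_0,2r)$. If $r<d$, apply (A.3) at $x$ with $r_1=\min\{d,aL\}$, a radius for which the bound is already known.

If $\Omega$ is a box, extend $f$ by odd reflection to the concentric box made of $3^n$ copies of $\Omega$. For small $a$ this box contains $B(x,aL)$ for all $x\in\Omega$, and the first case of (A.3) gives the bound.

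*Proof of (2).* If $\Omega_0$ is of class $C^3$, let $d$ be the distance from $\partial\Omega$. If it is a box, we treat each face in turn and let $d$ be the distance from that face. For small $a$, the function $d$ is of class $C^3$ on $\{d\le aL\}$, with $|D^2d|\le C/L$ and $|D^3d|\le C/L^2$.

Let $\alpha$ be smooth and nondecreasing, with $\alpha(s)=s$ on $[0,1]$ and $\alpha$ constant on $[2,\infty)$. Put
$$\rho=\sqrt L,\qquad X=\rho\,\alpha\Big(\frac d\rho\Big)\,\eta\Big(\frac d{aL}\Big)\nabla d.$$
Then $X\cdot\mathbf n=0$ on $\partial\Omega$. For large $L$,
$$(DX\,V)\cdot V\ge(V\cdot\nabla d)^2\,\mathbf 1_{\{d\le\rho\}}-C\frac\rho L|V|^2,\qquad|\nabla\operatorname{div}X|\le\frac C\rho.$$
Since $(V\cdot\nabla d)^2\ge|\nabla f\cdot\nabla d|^p$, inequality (A.2) gives
$$\int_{\{d\le\rho\}}|\nabla f\cdot\nabla d|^p\le CL^{-1/2}E(\Omega).$$
Finally, $f$ vanishes on $\partial\Omega$. For $s\le\rho$, the one-dimensional Poincaré inequality along the normal segments gives
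$$\int_{\{d\le s\}}|f|^p\le Cs^p\int_{\{d\le s\}}|\nabla f\cdot\nabla d|^p,$$
and the assertion follows. ∎
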